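# On the strength of score equivalent inequalities in Bayesian network structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *score equivalent* (SE) inequalities for the *family-variable polytope* are the valid inequalities that come from the *characteristic-imset polytope*. Together with the non-negativity and convexity constraints they define a relaxation that is known to be exact for every SE objective. We ask how good this relaxation is for the remaining objectives.

We show that its integrality gap on $n$ nodes has order exactly $\sqrt n$. The upper bound $2\sqrt{\mathrm e n}$ is obtained by rounding a circulation on the lattice of subsets, and a probabilistic construction matches it up to a constant factor. If parent sets have at most $k$ elements, the gap is $\Omega(\sqrt k)$ and $O(\sqrt{k\log 2k})$, whatever the number of nodes. As a consequence, every decomposable score is majorized, family by family, by an SE score whose optimum is larger by a factor $O(\sqrt n)$, and this order cannot be lowered.

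## 1 Introduction

This paper is motivated by the *integer linear programming* approach to learning the structure of a *Bayesian network* (BN). One seeks an acyclic directed graph maximizing a decomposable score, that is, a sum of terms each depending on one node and its parent set. Such a score is an affine function of the *family-variable* code of the graph [5, 13]. The task is therefore to maximize a linear objective over the convex hull $\mathsf F$ of these codes.

Many scores give the same value to Markov equivalent graphs. These *score equivalent* (SE) scores are also affine functions of the *characteristic imset* [10], and the corresponding polytope $\mathsf C$ is a linear image of $\mathsf F$ [16]. The facets of $\mathsf C$ and of its relatives continue to be studied, most recently in [3, 12].

Cussens, Haws and Studený [6] compared the two polytopes. They proved that the inequalities of $\mathsf C$, rewritten in family variables and combined with the non-negativity and convexity constraints, give the correct optimal value for every SE objective. They also proposed using both codings in one program. We denote by $\mathsf P$ the relaxation of $\mathsf F$ obtained in this way when all inequalities of $\mathsf C$ are available.

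However, the K2 score [4] and scores for interventional data [9] are not SE. Neither are most facets of $\mathsf F$ on four nodes [6, 7], and the computations in [6] show that $\mathsf P\neq\mathsf F$ in that case. Our question is *how far $\mathsf P$ can be from $\mathsf F$*. In other words, we ask how much of acyclicity can be expressed by inequalities that do not distinguish between equivalent graphs.

We have not found this question in the literature. The only upper bound known to us is the trivial factor $n$, the number of nodes. The nearest quantitative result comes from index coding, where Blasiak, Kleinberg and Lubetzky [2] showed that a bound derived from submodularity can exceed the acyclic subgraph bound by a factor of about $n^{0.139}$. Submodularity accounts only for those facets of $\mathsf C$ that contain the full graphs [6], so their result concerns a weaker relaxation than $\mathsf P$.

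The paper is organized as follows. Notation is fixed in §2. In §3 we define $\mathsf P$ and its gap and give two simple examples. In §4 we represent a point of $\mathsf P$ by a circulation and describe two ways of rounding it. They are combined in §5 to show that $\mathsf P\subseteq 2\sqrt{\mathrm e n}\cdot\mathsf F$. In §6 we derive a bound that depends only on the size of the parent sets.

In §7 we prove that the order $\sqrt n$ is attained. Consequences for scores and facets are drawn in §8. The appendix verifies the properties of two combinatorial configurations used in §7.

## 2 Notation and basic concepts

Let $N$ be a set of $n\ge2$ nodes, and write $[m]=\{1,\dots,m\}$. By a *graph* we mean an acyclic directed graph over $N$. The parent set of $a$ in $G$ is $\mathrm{pa}_G(a)$. A total order of $N$ is *consonant* with $G$ if parents precede their children.

A *family* is a pair $(a\,|\,B)$ with $a\in N$ and $B\subseteq N\setminus\{a\}$; we call $a$ its *child*. Let $\Upsilon$ be the set of families with $B\ne\emptyset$. The unit vector of $(a\,|\,B)$ in $\mathbb R^\Upsilon$ is $I_{a\leftarrow B}$, and $I_{a\leftarrow\emptyset}:=0$. The *code* of a graph $G$ is $\eta_G:=\sum_a I_{a\leftarrow \mathrm{pa}_G(a)}$. The *family-variable polytope* $\mathsf F$ is the convex hull of all codes. Its points satisfy the non-negativity and convexity constraints

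$$
\eta\ge0,\qquad \sum_{B\neq\emptyset}\eta(a\,|\,B)\le 1\quad\text{for } a\in N. \tag{1}
$$

The *characteristic-imset polytope* $\mathsf C$ is the image of $\mathsf F$ under the linear map $\eta\mapsto\mathsf c_\eta$, where

$$
\mathsf c_\eta(S):=\sum_{a\in S}\ \sum_{B:\ S\setminus\{a\}\subseteq B\subseteq N\setminus\{a\}}\eta(a\,|\,B)\qquad\text{for } S\subseteq N,\ |S|\ge2. \tag{2}
$$

An *objective* is a vector $o\in\mathbb R^\Upsilon$. We put $o(a\,|\,\emptyset):=0$ and $\mathrm{opt}(o):=\max_G\langle o,\eta_G\rangle$. Thus $\mathrm{opt}(o)$ is the best improvement in score over the empty graph.

An objective is *SE* if it takes equal values on Markov equivalent graphs. By [6, §9], this holds iff there is a vector $z$ with $\langle o,\eta\rangle=\langle z,\mathsf c_\eta\rangle$ for all $\eta\in\mathbb R^\Upsilon$. An *SE inequality* is an inequality valid for $\mathsf F$ whose objective is SE.

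**Lemma 1.**

(i) If $0\le\eta'\le\eta$ and $\eta\in\mathsf F$, then $\eta'\in\mathsf F$.

(ii) Let $\eta\ge0$ and $\lambda>0$. Then $\eta\in\lambda\mathsf F$ iff $\langle o,\eta\rangle\le\lambda\cdot\mathrm{opt}(o)$ for every $o\ge0$.

*Proof.* Deleting all arrows into a node preserves acyclicity. Hence $\mathsf F$ is closed under setting a coordinate to zero, and (i) follows by convexity.

The necessity in (ii) is clear. For the sufficiency, let $o^+$ be the positive part of an arbitrary objective $o$. Then $\langle o,\eta\rangle\le\langle o^+,\eta\rangle$, and $\mathrm{opt}(o^+)=\mathrm{opt}(o)$ by (i). So no hyperplane separates $\eta$ from $\lambda\mathsf F$. ∎

## 3 The score equivalent relaxation

**Definition 1 (SE relaxation, gap).** The *SE relaxation* of $\mathsf F$ is
$$
\mathsf P:=\{\eta\in\mathbb R^\Upsilon:\ \eta\text{ satisfies (1) and }\mathsf c_\eta\in\mathsf C\}.
$$
For $1\le k\le n-1$, let $\mathsf P_k$ consist of those $\eta\in\mathsf P$ that vanish on all families with more than $k$ parents. The *gap* $\rho(n,k)$ is the least $\lambda$ with $\mathsf P_k\subseteq\lambda\mathsf F$. We write $\rho(n):=\rho(n,n-1)$.

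Equivalently, $\mathsf P$ is specified by (1) and *all* SE inequalities; it is the polyhedron of [6, Theorem 3]. The face $\mathsf P_k$ is related in the same way to the degree-bounded characteristic-imset polytope of [3]. By Lemma 1, $\rho(n)$ is the worst ratio between the maximum of an objective over $\mathsf P$ and its true optimum.

The first example provides a benchmark.

**Example 1.** Let $\eta$ satisfy (1) and vanish on families with more than $k$ parents. Draw a parent set for each node according to $\eta$, and independently a uniformly random total order. Keep the families whose parents precede the child. This standard argument, with Lemma 1(i), gives $\eta\in(k+1)\mathsf F$.

The usual way of enforcing acyclicity is by the *cluster inequalities* [13],
$$
\sum_{a\in C}\ \sum_{B:\,B\cap C\ne\emptyset}\eta(a\,|\,B)\le|C|-1\qquad\text{for }C\subseteq N,\ |C|\ge2.
$$
They improve the factor $k+1$ by at most a half. Indeed, for $|A|=k+1$ the vector $\frac12\sum_{a\in A}I_{a\leftarrow A\setminus\{a\}}$ satisfies all of them, while a graph contains at most one of its $k+1$ families.

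The second example shows how points of $\mathsf P\setminus\mathsf F$ arise.

**Example 2.** Let $N=\{a,b,c,d\}$ and take the average of two codes,
$$
\eta^*=\tfrac12\,(I_{d\leftarrow c}+I_{b\leftarrow cd}+I_{a\leftarrow bcd})+\tfrac12\,(I_{d\leftarrow a}+I_{c\leftarrow d}+I_{b\leftarrow acd}).
$$
Replace $I_{c\leftarrow d}+I_{b\leftarrow cd}$ by $I_{b\leftarrow d}+I_{c\leftarrow bd}$. This is a covered arc reversal, except that the two families come from different graphs. It preserves (1) and the image under (2), so the resulting vector $\eta$ lies in $\mathsf P$. On the other hand,
$$
\eta(a\,|\,bcd)+\eta(b\,|\,acd)+\eta(c\,|\,bd)+\eta(d\,|\,c)+\eta(d\,|\,a)=\tfrac52 .
$$
No graph contains two cyclically consecutive families of this list, so the sum is at most $2$ on $\mathsf F$. Hence $\rho(4)\ge5/4$.

## 4 Correspondence to circulations

Throughout this section we fix $\eta\in\mathsf P$ and some $\eta^*\in\mathsf F$ with $\mathsf c_{\eta^*}=\mathsf c_\eta$. Both vectors are extended to empty parent sets so that the coordinates with any given child sum to $1$.

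Consider the network whose vertices are the subsets of $N$. For every family $(a\,|\,B)$, send flow $\eta(a\,|\,B)$ up from $B$ to $B\cup\{a\}$, and flow $\eta^*(a\,|\,B)$ down from $B\cup\{a\}$ to $B$. The next lemma restates the relation between family variables and imsets found by Studený and Haws [16]. Flows on this lattice were used for mixtures of total orders by Fiorini [8].

**Lemma 2.** This flow is a circulation.

*Proof.* Let $\delta(U)$ be the net inflow at $U$. For $S\subseteq N$, the sum $\sum_{U\supseteq S}\delta(U)$ is the net flow into the class of supersets of $S$. By (2) it equals $\mathsf c_\eta(S)-\mathsf c_{\eta^*}(S)=0$ if $|S|\ge2$. It equals $1-1=0$ if $|S|=1$, and it is trivially $0$ if $S=\emptyset$. Downward induction on $|S|$ gives $\delta=0$. ∎

We fix a decomposition of the circulation into directed cycles with positive weights. Each cycle is traversed periodically, so it describes a set that gains or loses one node at every step.

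An *ascent* $\alpha$ is an upward step of one of these cycles, from $B_\alpha$ to $B_\alpha\cup\{a_\alpha\}$. Its weight $\mu(\alpha)$ is the weight of its cycle. *Descents* are defined likewise. The ascents adding any given node have total weight $1$.

Along a cycle, additions and removals of a node alternate. Let $\alpha^-$ be the last descent before $\alpha$ that removes $a_\alpha$. Then $\alpha\mapsto\alpha^-$ is a weight-preserving bijection from ascents to descents.

**Definition 2 (short and long ascents, windows).** Fix $Y\subseteq N$ and an integer $\ell\ge2$. A *$Y$-ascent* is an ascent adding a node of $Y$. A $Y$-ascent $\alpha$ is *short* if at most $\ell-2$ $Y$-ascents lie strictly between $\alpha^-$ and $\alpha$. Otherwise it is *long*. We denote by $\eta_Y^{\rm sh}$ and $\eta_Y^{\rm lo}$ the sums of $\mu(\alpha)I_{a_\alpha\leftarrow B_\alpha}$ over the short and the long $Y$-ascents, respectively.

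Every $Y$-ascent starts a *window* $\omega$, which consists of $\ell$ consecutive $Y$-ascents of its cycle. The weight $\mu(\omega)$ is again the weight of the cycle.

The family of a short ascent is close to a family of $\eta^*$. This gives the first rounding.

**Lemma 3.** One has $\eta^{\rm sh}_Y\in\mathrm e(\ell-1)\cdot\mathsf F$.

*Proof.* Draw a random graph $G$ whose expected code is $\eta^*$. For each $a\in Y$, choose one of the descents from $\mathrm{pa}_G(a)\cup\{a\}$ to $\mathrm{pa}_G(a)$, with probability proportional to its weight. Write it as $\alpha(a)^-$. An ascent $\alpha$ adding $a$ then equals $\alpha(a)$ with probability $\mu(\alpha)$. Put
$$
D_a:=Y\cap\big(B_{\alpha(a)}\setminus\mathrm{pa}_G(a)\big).
$$
Every node of $D_a$ is added between $\alpha(a)^-$ and $\alpha(a)$. Thus $|D_a|\le\ell-2$ if $\alpha(a)$ is short.

Next, mark each node of $Y$ independently with probability $1/(\ell-1)$. Give $a\in Y$ the parent set $B_{\alpha(a)}$ if $\alpha(a)$ is short, $a$ is marked, and no node of $D_a$ is marked. Give all other nodes the empty parent set.

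If $a'\to a$ lies on a directed cycle of the result, then $a'$ has a parent, so it is a marked node of $Y$. Hence $a'\notin D_a$, which means $a'\in\mathrm{pa}_G(a)$. The cycle would thus be a cycle of $G$, so the result is acyclic.

Each short ascent $\alpha$ is used with probability at least
$$
\mu(\alpha)\cdot\frac1{\ell-1}\Big(1-\frac1{\ell-1}\Big)^{\ell-2}\ \ge\ \frac{\mu(\alpha)}{\mathrm e(\ell-1)} .
$$
Apply Lemma 1(i) to the expected code. ∎

The second rounding does not use the fact that $\eta^*\in\mathsf F$.

**Lemma 4.** For every window $\omega$, the sum $\xi_\omega$ of $I_{a_\alpha\leftarrow B_\alpha}$ over the long ascents $\alpha$ in $\omega$ is the code of a graph. Moreover,
$$
\sum_\omega\mu(\omega)=|Y|,\qquad\sum_\omega\mu(\omega)\,\xi_\omega=\ell\cdot\eta_Y^{\rm lo}. \tag{3}
$$

*Proof.* Let $\alpha$ be long, and let $\alpha'$ precede it in $\omega$. Then $\alpha'$ is one of the last $\ell-1$ $Y$-ascents before $\alpha$, so it lies between $\alpha^-$ and $\alpha$. The node $a_\alpha$ is absent throughout that period, and therefore $a_\alpha\notin B_{\alpha'}\cup\{a_{\alpha'}\}$.

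It follows that the long ascents in $\omega$ have distinct children. Listing all other nodes first, and then these children in the order of $\omega$, gives a consonant order.

Finally, every $Y$-ascent occurs in each of the $\ell$ places of a window exactly once. This gives (3). ∎

## 5 The upper bound

It remains to balance the two roundings.

**Theorem 1.** One has $\mathsf P\subseteq2\sqrt{\mathrm e n}\cdot\mathsf F$. That is, every objective $o$, whether SE or not, satisfies
$$
\mathrm{opt}(o)\ \le\ \max_{\eta\in\mathsf P}\,\langle o,\eta\rangle\ \le\ 2\sqrt{\mathrm e n}\cdot\mathrm{opt}(o).
$$

*Proof.* For $n=2$ use Example 1. Otherwise take $Y=N$ and $\ell=\lceil\sqrt{n/\mathrm e}\,\rceil\ge2$. Given $\eta\in\mathsf P$, Lemma 4 shows that $\eta^{\rm lo}_N\in(n/\ell)\,\mathsf F$. By Lemma 3 and convexity,
$$
\eta=\eta_N^{\rm sh}+\eta_N^{\rm lo}\in\Big(\mathrm e(\ell-1)+\frac n\ell\Big)\mathsf F\subseteq2\sqrt{\mathrm e n}\cdot\mathsf F.\qquad∎
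$$

## 6 The case of bounded parent sets

In practice the number of parents is limited by some $k$ much smaller than $n$. A single window is then of little value, and many windows have to be placed in one graph.

**Theorem 2.** There is an absolute constant $c_1$ such that $\rho(n,k)\le c_1\sqrt{k\log 2k}$ for all $1\le k<n$.

*Proof.* We use Lemma 1(ii). Let $\eta\in\mathsf P_k$ and $o\ge0$, with $W:=\langle o,\eta\rangle>0$. Put $v(a):=\sum_Bo(a\,|\,B)\,\eta(a\,|\,B)$ and $v(U):=\sum_{a\in U}v(a)$. For $j\in\mathbb Z$ let
$$
Y_j:=\{a:\ 2^{-j-1}<v(a)\le2^{-j}\},\qquad\text{so that}\qquad|Y_j|\,2^{-j}\le2\,v(Y_j). \tag{4}
$$
Set $L:=\lceil\log_2 8k\rceil$ and $\ell:=\lceil\sqrt{k/L}\,\rceil+1$, and apply Definition 2 to each $Y_j$. Note that $|B_\alpha|\le k$ for every ascent. Either the long or the short ascents contribute at least $W/2$ to $\langle o,\eta\rangle$.

*Case 1: $\sum_j\langle o,\eta^{\rm lo}_{Y_j}\rangle\ge W/2$.* For a window $\omega$ of $Y_j$, let $U_\omega$ be the set of nodes of $\bigcup_{i\ge j}Y_i$ that occur as a child or a parent in some ascent of $\omega$. We divide $U_\omega$ into three parts.

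- The parents in the first ascent have total value at most $k2^{-j}$.
- The nodes in classes $Y_i$ with $i\ge j+L$ have total value at most $\ell k2^{-j-L}\le\ell\,2^{-j}$.
- Every remaining node lies in $Y_j\cup\dots\cup Y_{j+L-1}$. It is added during the stretch of the cycle from the first to the last ascent of $\omega$, inclusive.

For fixed $j$, any ascent lies in at most $\ell$ such stretches, counted with multiplicity. Hence (3) and (4) give, summing over the windows of all classes,
$$
\sum_\omega\frac{\mu(\omega)}\ell\,v(U_\omega)\le\sum_j\Big[\,|Y_j|\,2^{-j}\Big(\frac k\ell+1\Big)+\sum_{i=j}^{j+L-1}v(Y_i)\Big]\le\Gamma W, \tag{5}
$$
where $\Gamma:=2k/\ell+2+L$.

Order all windows so that $j$ is non-decreasing. Select each window $\omega$ independently with probability $\theta\mu(\omega)/\ell$, where $\theta:=1/(4\Gamma)$. In a selected window, keep those long ascents whose child lies in no set $U_{\omega'}$ of an earlier selected window $\omega'$. A child kept in one window is then neither a child nor a parent in an earlier selected window. By Lemma 4, the kept families form a graph.

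Put $\pi(a):=\sum_{\omega:\,a\in U_\omega}\mu(\omega)/\ell$. Given that a window is selected, a long ascent in it with child $a$ is discarded with probability at most $\theta\pi(a)$. By (3) and (5), the expected value of the graph is at least
$$
\frac{\theta W}2-\theta^2\sum_av(a)\pi(a)\ \ge\ \frac{\theta W}2-\theta^2\,\Gamma W=\frac W{16\,\Gamma}.
$$

*Case 2: $\sum_j\langle o,\eta^{\rm sh}_{Y_j}\rangle\ge W/2$.* Let $v'(a)\le v(a)$ be the contribution of the short ascents with child $a$. We build one graph for each residue class modulo $L$, treating the indices $j$ of that class in increasing order.

At step $j$, let $Y_j'$ consist of the nodes of $Y_j$ not yet used as parents in the graph being built. By Lemmas 3 and 1(i), there is a graph of value at least $v'(Y'_j)/(\mathrm e(\ell-1))$ that uses only families in the support of $\eta$ with children in $Y'_j$. Add these families. No cycle arises, because the new children are not parents of earlier children.

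Step $j$ uses at most $k|Y_j|$ parents. By (4), the value it removes from later classes is at most $k|Y_j|\,2^{-j-L}\le v(Y_j)/4$. Therefore $\sum_jv'(Y_j')\ge W/2-W/4$, and one of the $L$ graphs has value at least $W/(4\mathrm e(\ell-1)L)$.

Both $\Gamma$ and $(\ell-1)L$ are $O(\sqrt{kL}+L)=O(\sqrt{k\log2k})$, which completes the proof. ∎

## 7 A matching lower bound

In this section we repeat the exchange of Example 2 on a large scale. We shall obtain a point of $\mathsf P$ that puts total weight $\Omega(g\sqrt n)$ on a set of families of which a graph can contain only $O(g)$. Here $g$ is a power of $\log n$. We assume that $n$ is sufficiently large, and all implied constants are absolute.

Two configurations are needed; both are constructed in the appendix. The first is a variant of the sub-exponential placement delivery arrays of Shangguan, Zhang and Ge [15].

**Lemma 5.** Let $d,t,J$ be positive integers and $g=d^t$. There exist

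- a set $T$ of $2^tgJ$ *positions*,
- sets $S_z\subseteq T$ of size $gJ$, indexed by $2^{dt}$ *types* $z$,
- $2^{dt}J$ subsets of $T$ of size $g$, called *cores*, and
- a type $\tau(K,x)$ for every core $K$ and $x\in K$,

with the following properties.

(i) $K\cap S_{\tau(K,x)}=\{x\}$.

(ii) For every type $z$ and $x\in S_z$, exactly one core $K\ni x$ has $\tau(K,x)=z$.

We say that the types $\tau(K,x)$, $x\in K$, are *associated* with $K$. The second configuration is of a familiar kind; compare Ruzsa and Szemerédi [14] and Wenger [17].

**Lemma 6.** Let $g\ge2$, and let $p$ be a prime larger than both $g$ and the number of types. There is a set of $gp^2$ *bins* and a system of $g$-element sets of bins, called *lines*, each having a type, with the following properties.

(i) Every bin lies on exactly one line of each type.

(ii) Two bins lie on at most one common line.

(iii) Three pairwise collinear bins lie on a common line.

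We take
$$
t=31,\qquad d=\Big\lfloor\frac{\log_2n}{5t}\Big\rfloor,\qquad g=d^t,\qquad J=\Big\lfloor\frac{\sqrt n}{2^{t+2}g}\Big\rfloor .
$$
There are at most $n^{1/5}$ types. By Bertrand's postulate we can choose a prime $p$ for which the number of bins $M:=gp^2$ lies in $[\sqrt n/4,\sqrt n]$. Since $p=n^{1/4-o(1)}$, Lemma 6 applies.

We also choose a prime $q\in[n,2n]$. We identify the bins with distinct elements of $\mathbb F_q$ and give the cores distinct non-zero labels $\kappa_K\in\mathbb F_q$.

Since $4M|T|\le n$, we may assume that $N$ contains all triples $(\beta,x,i)$, where $\beta$ is a bin, $x\in T$ and $i\in[4]$. Such a node is said to lie in the bin $\beta$. Let $f$ assign a value $f(\beta,u,x)\in[4]$ to every bin $\beta$, every $u\in\mathbb F_q$ and every $x\in T$. This function will be chosen later. It defines the nodes
$$
\varphi_{\beta,u}(x):=\big(\beta,\,x,\,f(\beta,u,x)\big).
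$$

**Definition 3 (block, column).** A *block* is a triple $b=(\beta,u,K)$ consisting of a bin $\beta$, a *layer* $u\in\mathbb F_q$ and a core $K$. It determines the non-constant affine function $\lambda_b(\beta'):=u+\kappa_K(\beta'-\beta)$. A *column* is a class of blocks with the same function $\lambda_b$. Thus a column has one block in each bin, and its blocks share their core.

We put $A_b:=\varphi_{\beta,u}(K)$ and $X_b:=\varphi_{\beta,u}(T\setminus K)$. The set $E_b$ is the union, over the bins $\beta'\ne\beta$, of

- the set $\varphi_{\beta',\lambda_b(\beta')}(T\setminus K)$, and
- the set $\varphi_{\beta',u}(S_z)$, provided that $\beta$ and $\beta'$ lie on a line whose type $z$ is associated with $K$.

The number $m$ of blocks is at most $n^3$.

Fix a total order of $N$. For disjoint $A,E\subseteq N$ put
$$
\gamma(A;E):=\sum_{a\in A}I_{a\leftarrow N\setminus(E\,\cup\,\{a'\in A:\ a'\ge a\})}.
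$$
These families are the steps of an upward path from $N\setminus(E\cup A)$ to $N\setminus E$. Our objective $o$ equals $1$ on the families that occur in some $\gamma(A_b;E_b)$, and $0$ elsewhere.

**Lemma 7.** For every $f$ there is $\eta\in\mathsf P$ with $\langle o,\eta\rangle=\Omega(g\sqrt n)$.

*Proof.* Put $Q:=m/M+m/(gJ)$ and
$$
\eta:=\frac1Q\sum_b\big[\gamma(A_b;E_b)+\gamma(X_b;E_b\cup A_b)\big],\qquad
\eta^*:=\frac1Q\sum_b\big[\gamma(X_b;E_b)+\gamma(A_b;E_b\cup X_b)\big].
$$
All parent sets here are non-empty, because they contain the nodes of the bin of $b$ outside $A_b\cup X_b$. Hence $\langle o,\eta\rangle\ge gm/Q=\Omega(g\sqrt n)$.

For each $b$, the two brackets are upward paths with the same ends. The value of (2) on an upward path is $1$ if the path enters the class of supersets of $S$, and $0$ otherwise. This depends only on the ends, so $\mathsf c_\eta=\mathsf c_{\eta^*}$. The sums in (1) also agree for $\eta$ and $\eta^*$. It therefore suffices to write $Q\eta^*$ as a sum of $Q$ codes.

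If $b\neq b'$ belong to one column, then $X_{b'}\subseteq E_b$. So the sum of $\gamma(X_b;E_b)$ over a column has no arrows between different sets $X_b$, and it is a code. There are $m/M$ columns.

To treat the remaining terms, consider a line $\Lambda$, of type $z$, and a layer $u$. For $\beta\in\Lambda$ and $x\in S_z$, let $K$ be the core with $\tau(K,x)=z$, and let $b=(\beta,u,K)$. Take the term of $\gamma(A_b;E_b\cup X_b)$ with child $\varphi_{\beta,u}(x)$.

By Lemma 5(i), $X_b$ contains $\varphi_{\beta,u}(S_z\setminus\{x\})$. By definition, $E_b$ contains $\varphi_{\beta',u}(S_z)$ for all other $\beta'\in\Lambda$. Thus none of the $g\cdot gJ$ children obtained from $(\Lambda,u)$ is a parent of another, and these terms form a code.

By Lemmas 5(ii) and 6(i), each of the $gm$ remaining terms is taken for exactly one pair $(\Lambda,u)$. This gives $m/(gJ)$ further codes. ∎

We now turn to the graphs. Consider a block $b=(\beta,u,K)$, a position $x\in K$, and a set $Z$ of blocks in bins other than $\beta$. We say that $x$ is *covered* by $Z$ if $\varphi_{\beta,u}(x)\in E_{b'}$ for all $b'\in Z$.

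For $b'=(\beta',u',K')\in Z$, define a set $V(b')$ of at most two layers as follows.

- It contains $\lambda_{b'}(\beta)$ if $x\notin K'$.
- It contains $u'$ if $\beta$ and $\beta'$ lie on a line whose type $z$ is associated with $K'$ and satisfies $x\in S_z$. In this case we say that $b'$ *reaches $x$ along a line*.

By Definition 3,
$$
\varphi_{\beta,u}(x)\in E_{b'}\iff f(\beta,u,x)=f(\beta,w,x)\ \text{ for some }w\in V(b'). \tag{6}
$$

**Definition 4 (free position, coincidence).** The position $x$ is *free* for $(b,Z)$ if the sets $V(b')$, $b'\in Z$, are pairwise disjoint. This property does not depend on $f$. A *coincidence* of $(b,Z)$ is a free position that is covered by $Z$.

Put $r_0:=\lceil8\log_2n\rceil$.

**Lemma 8.** The function $f$ can be chosen so that the following holds.

(i) If $|Z|=r\le r_0$, then every pair $(b,Z)$ has at most $2^{1-r}g+g^{2/3}$ coincidences.

(ii) If $|Z|=r_0$, then fewer than $r_0$ bins contain a block $b$ for which $(b,Z)$ has a coincidence.

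*Proof.* Choose the values of $f$ independently and uniformly. Let $x$ be free and $|Z|=r$. At most one set $V(b')$ contains $u$. Given $f(\beta,u,x)$, the events (6) for the other blocks $b'$ are independent, and each has probability at most $2/4$. So $x$ is covered with probability at most $2^{1-r}$. This event depends only on the values $f(\beta,\cdot,x)$.

By Hoeffding's inequality [11], a sum of at most $g$ independent indicators exceeds its mean by $g^{2/3}$ with probability at most $\exp(-2g^{1/3})$. There are $\exp(O(\log^2n))$ pairs $(b,Z)$, while $g^{1/3}=\Theta(\log^{31/3}n)$. Thus (i) fails with probability $o(1)$.

For a fixed $Z$ of size $r_0$, a given bin contains a block with a coincidence with probability at most $n^3g\,2^{1-r_0}\le2gn^{-5}$. These events are independent for different bins. There are at most $n^{3r_0}$ sets $Z$ and at most $n^{r_0}$ sets of $r_0$ bins. So (ii) fails with probability at most $(2g/n)^{r_0}=o(1)$. ∎

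We need a criterion for freeness. A set $Z$ of $r$ blocks determines at most $2r$ affine functions, namely the functions $\lambda_{b'}$ and the constants $u'$. Call a bin *regular* for $Z$ if distinct functions among these take distinct values at it. At most $\binom{2r}2=2r^2-r$ bins are not regular. If the bin of $b$ is regular, then $x$ is free unless one of two obstacles occurs:

(O1) two blocks of $Z$ lie in one column, and $x$ is outside their core;

(O2) two blocks of $Z$ have the same layer, and both reach $x$ along a line.

Since $\kappa_K\neq0$, blocks with the same layer and different bins lie in different columns.

**Lemma 9.** Let $r\ge2$ and $R(r):=486\,r^{10}$. Every sequence of $R(r)$ blocks in distinct bins contains a set $Z$ of $r$ blocks, followed by $r$ further blocks $b$, such that one of the following holds.

(A) For each of these $b$, all positions of its core are free for $(b,Z)$.

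(B) For each of these $b$, at most one position of its core is not free for $(b,Z)$. Moreover, the blocks of $Z$ have the same layer, and their bins lie on one line.

*Proof.* Put $h:=3r^2$, so that $R(r)=2h^5$. We first find a subsequence of $h$ blocks of one of four kinds:

1. the layers are distinct, and the columns are all distinct or all equal;
2. the layers are equal, and no two bins are collinear;
3. the layers are equal, and the bins lie on a line whose type is associated with none of the cores;
4. the layers are equal, and the bins lie on a line whose type is associated with all of the cores.

If $h^2$ different layers occur, the pigeonhole principle gives kind 1. Otherwise we restrict attention to $2h^3$ blocks with a common layer. If $2h$ of their bins lie on one line, we get kind 3 or 4.

If one of the bins lies on $h$ lines that each contain another of the bins, we choose one such bin on each line. By Lemma 6(ii)–(iii), this gives kind 2. In the remaining case each bin is collinear with at most $(h-1)(2h-2)<2h^2$ others, and a greedy choice gives kind 2.

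Let $Z$ consist of the first $r$ blocks of the subsequence. At least $r$ of the other $3r^2-r$ blocks have regular bins. Let $b=(\beta,u,K)$ be one of them, and let $x\in K$.

Obstacle (O1) never occurs, because either the columns are distinct or all cores equal $K$. Obstacle (O2) does not occur for kinds 1–3, which gives (A). For kind 4 it requires $x\in K\cap S_z$, where $z$ is the type of the line. By Lemma 5(i) there is only one such $x$, which gives (B). ∎

**Lemma 10.** If $f$ is as in Lemma 8, then $\mathrm{opt}(o)=O(g)$.

*Proof.* Fix a graph $G$ and a consonant order. Call a node $a$ *rewarded* if $o(a\,|\,\mathrm{pa}_G(a))=1$. In each bin that has rewarded nodes, take the first one, $a$, and a block $b$ such that the family of $a$ occurs in $\gamma(A_b;E_b)$. No node after $a$ is a parent of $a$, so all such nodes lie in $A_b\cup E_b$.

List the chosen blocks as $b_1,\dots,b_s$, in the order of these first nodes. Let $D_i\neq\emptyset$ be the set of rewarded nodes in the bin of $b_i$. Since $A_b$ lies inside the bin of $b$ and $E_b$ lies outside it,
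$$
\langle o,\eta_G\rangle=\sum_i|D_i|,\qquad D_i\subseteq A_{b_i},\qquad D_i\subseteq E_{b_j}\quad\text{for }j<i .
$$
In particular, any set of blocks preceding $b_i$ covers at least $|D_i|$ positions of the core of $b_i$.

We first bound $s$. Suppose that $s\ge R(r_0)$, and apply Lemma 9 with $r=r_0$ to the first $R(r_0)$ blocks. Alternative (A) would contradict Lemma 8(ii). So we obtain a set $Z$ of $r_0$ blocks with a common layer and with bins on a line $\Lambda$.

Consider $i>R(r_0)$ such that the bin of $b_i$ is regular for $Z$ and does not lie on $\Lambda$. By Lemma 6(ii)–(iii), this bin is collinear with at most one bin of $\Lambda$. Hence neither obstacle occurs, and $(b_i,Z)$ has a coincidence. By Lemma 8(ii) there are fewer than $r_0$ such indices $i$. Therefore
$$
s\le R(r_0)+2r_0^2+g+r_0=O(g).
$$

Next we bound the sizes $|D_i|$. Put $\sigma_r:=1+2^{1-r}g+g^{2/3}$, so that $|D_i|\le g<\sigma_1$.

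For $2\le r\le r_0$, fewer than $R(r)$ indices satisfy $|D_i|>\sigma_r$. Otherwise Lemma 9, applied to these indices, would give a pair $(b,Z)$ with more than $\sigma_r-1$ coincidences, contrary to Lemma 8(i). In the same way, Lemma 8(ii) shows that fewer than $R(r_0)$ indices satisfy $|D_i|\ge2$.

Since $\sigma_{r-1}-\sigma_r=2^{1-r}g$, we conclude that
$$
\sum_i|D_i|\ \le\ s+R(r_0)\,\sigma_{r_0}+\sum_{r=2}^{r_0}R(r)\,2^{1-r}g .
$$
The middle term is $O(g^{2/3}\log^{10}n)=o(g)$, and the series $\sum_r r^{10}2^{-r}$ converges. ∎

**Theorem 3.** There is an absolute constant $c_0>0$ such that, for all $1\le k<n$,
$$
c_0\sqrt n\le\rho(n)\le2\sqrt{\mathrm e n}\qquad\text{and}\qquad c_0\sqrt k\le\rho(n,k)\le c_1\sqrt{k\log2k}.
$$

*Proof.* The upper bounds are Theorems 1 and 2. Lemmas 7 and 10 give $\rho(n)=\Omega(\sqrt n)$ for large $n$, and $\rho(n)\ge1$ always holds. Adding isolated nodes shows that $\rho(n,k)\ge\rho(k+1)$. ∎

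**Remark 1.** The constant $c_0$ given by this proof is extremely small, and we have not tried to optimize it.

## 8 Consequences for scores and facets

The dual form of Theorem 3 concerns the replacement of an arbitrary score by an SE one.

**Corollary 1.** For every objective $o$ there are an SE objective $o'$ and numbers $y_a\ge0$, $a\in N$, such that
$$
o(a\,|\,B)\le o'(a\,|\,B)+y_a\ \text{ for all families},\qquad \mathrm{opt}(o')+\sum_ay_a\le\rho(n)\cdot\mathrm{opt}(o).
$$
The factor $\rho(n)=\Theta(\sqrt n)$ cannot be replaced by a smaller one.

*Proof.* The polytope $\mathsf P$ is specified by (1) and finitely many SE inequalities. A conic combination of SE inequalities is an SE inequality, and every SE inequality holds on $\mathsf P$. By linear programming duality, $\max_{\eta\in\mathsf P}\langle o,\eta\rangle$ is therefore the minimum of $\mathrm{opt}(o')+\sum_ay_a$ over all pairs $(o',y)$ satisfying the first condition. Both claims now follow from the definition of $\rho(n)$. ∎

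The local scores $o'(a\,|\,B)+y_a$ define a decomposable SE score, which is the majorant announced in the abstract.

The result can also be read as a statement about facets. Every facet-defining inequality of $\mathsf F$ follows from (1) and a *single* SE inequality once its upper bound is multiplied by $2\sqrt{\mathrm e n}$. On the other hand, for some facet the upper bound is exceeded by a factor of at least $c_0\sqrt n$ at a point satisfying (1) and all SE inequalities.

Finally, we obtain a quantitative version of [6, Theorem 3] for scores that are only approximately SE. Put $\|o\|:=\max_G|\langle o,\eta_G\rangle|$, and let $\mathrm{dist}(o)$ be the distance in this norm from $o$ to the space of SE objectives.

**Corollary 2.** Every objective $o$ satisfies
$$
0\le\max_{\eta\in\mathsf P}\,\langle o,\eta\rangle-\mathrm{opt}(o)\le\big(2\sqrt{\mathrm e n}+1\big)\cdot\mathrm{dist}(o),
$$
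and the order $\sqrt n$ of the factor is best possible.

*Proof.* Write $o=o'+o''$, where $o'$ is SE and $\|o''\|=\mathrm{dist}(o)$. For $\eta\in\mathsf P$ one has $\langle o',\eta\rangle\le\mathrm{opt}(o')\le\mathrm{opt}(o)+\|o''\|$. Theorem 1 gives $\langle o'',\eta\rangle\le2\sqrt{\mathrm e n}\,\|o''\|$.

The objective of §7 is non-negative, so $\mathrm{dist}(o)\le\|o\|=\mathrm{opt}(o)$. For this objective the difference above is $\Omega(\sqrt n)\cdot\mathrm{opt}(o)$. ∎

## 9 Conclusions

We have determined how closely the characteristic-imset polytope, together with the elementary constraints, approximates the family-variable polytope. The gap has order $\sqrt n$ (Theorems 1 and 3), whereas the gap left by the cluster inequalities is linear (Example 1). SE inequalities are thus informative even for scores that distinguish between Markov equivalent graphs, although they cannot give a constant-factor approximation.

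The same factor governs the best SE majorant of a score (Corollary 1) and the sensitivity of the relaxation to departures from score equivalence (Corollary 2). These results concern the strength of the inequalities only. They do not give an efficient approximation algorithm, since optimizing over $\mathsf P$ includes exact learning with SE scores.

For parent sets of size at most $k$, we have found the exponent of the gap, which is $1/2$ for every number of nodes (Theorems 2 and 3). The exact order is $\sqrt k$ when $n=O(k)$. We do not know whether the additional factor $\sqrt{\log 2k}$ is needed when $n$ is much larger than $k$.

## References

1. N. Alon, J. H. Spencer: *The Probabilistic Method*, 4th edn. Wiley (2016). (General reference for the sampling and alteration arguments of §§4 and 6.)
2. A. Blasiak, R. Kleinberg, E. Lubetzky: Lexicographic products and the power of non-linear network coding. In: Proc. FOCS (2011). arXiv:1108.2489.
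3. J. I. Coons, B. Hollering, N. Chakrabarty Paul: Polyhedral geometry of degree-bounded characteristic imset polytopes. arXiv:2611.09633 (2026).
4. G. F. Cooper, E. Herskovits: A Bayesian method for the induction of probabilistic networks from data. Mach. Learn. 9, 309–347 (1992).
5. J. Cussens: Bayesian network learning with cutting planes. In: Proc. UAI (2011). arXiv:1202.3713.
6. J. Cussens, D. Haws, M. Studený: Polyhedral aspects of score equivalence in Bayesian network structure learning. Math. Program. 164, 285–324 (2017). Numbering as in arXiv:1503.00829.
7. J. Cussens, M. Järvisalo, J. H. Korhonen, M. Bartlett: Bayesian network structure learning with integer programming: polytopes, facets and complexity. J. Artif. Intell. Res. 58, 185–229 (2017).
8. S. Fiorini: A short proof of a theorem of Falmagne. J. Math. Psychol. 48, 80–82 (2004).
9. A. Hauser, P. Bühlmann: Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. J. Mach. Learn. Res. 13, 2409–2464 (2012).
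10. R. Hemmecke, S. Lindner, M. Studený: Characteristic imsets for learning Bayesian network structure. Int. J. Approx. Reason. 53, 1336–1349 (2012).
11. W. Hoeffding: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. 58, 13–30 (1963).
12. B. Hollering, J. Johnson, L. Solus: Hyperplane representations of interventional characteristic imset polytopes. arXiv:2404.18500 (2024).
13. T. Jaakkola, D. Sontag, A. Globerson, M. Meila: Learning Bayesian network structure using LP relaxations. In: Proc. AISTATS (2010).
14. I. Z. Ruzsa, E. Szemerédi: Triple systems with no six points carrying three triangles. In: Combinatorics (Keszthely, 1976), vol. II, 939–945. North-Holland (1978).
15. C. Shangguan, Y. Zhang, G. Ge: Centralized coded caching schemes: a hypergraph theoretical approach. arXiv:1608.03989 (2016).
16. M. Studený, D. C. Haws: On polyhedral approximations of polytopes for learning Bayesian networks. J. Algebr. Stat. 4, 59–92 (2013).
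17. R. Wenger: Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. J. Comb. Theory Ser. B 52, 113–116 (1991).

## Appendix A. Two combinatorial configurations

*Proof of Lemma 5.* Let $T:=[J]\times[d]^t\times\{0,1\}^t$, and let the types be the zero-one matrices with $t$ rows and $d$ columns. For such a matrix $z$ and $i=(i_1,\dots,i_t)\in[d]^t$, put $z[i]:=(z_{1,i_1},\dots,z_{t,i_t})$. Define
$$
S_z:=\{(j,i,z[i]):\ j\in[J],\ i\in[d]^t\},\qquad K_{j,y}:=\{(j,i,y[i]):\ i\in[d]^t\},
$$
where $j\in[J]$ and $y$ is a zero-one matrix of the same shape. The sets $K_{j,y}$ are distinct, and they are the cores.

For $x=(j,i,y[i])$, let $z=\tau(K_{j,y},x)$ be the matrix that agrees with $y$ in the entries $(1,i_1),\dots,(t,i_t)$ and differs from it in all others. Then $z[i']=y[i']$ only for $i'=i$, which is (i). For fixed $i$, the map $y\mapsto z$ is an involution preserving $y[i]$, which gives (ii). ∎

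*Proof of Lemma 6.* Let the bins be the elements of $[g]\times\mathbb F_p^2$, and label the types by distinct elements $\zeta\in\mathbb F_p$. The lines of type $\zeta$ are the sets
$$
\{(s,\ w+s\cdot(\zeta,\zeta^2)):\ s\in[g]\},\qquad w\in\mathbb F_p^2 .
$$
They partition the bins, which is (i). Two collinear bins have different first coordinates. Since $g<p$, they determine $\zeta$, which gives (ii).

For (iii), let three pairwise collinear bins have first coordinates $s_1,s_2,s_3$. Let $\zeta_1,\zeta_2,\zeta_3$ be the types of the lines joining them in cyclic order. Adding the three differences gives
$$
(s_2-s_1)(1,\zeta_1,\zeta_1^2)+(s_3-s_2)(1,\zeta_2,\zeta_2^2)+(s_1-s_3)(1,\zeta_3,\zeta_3^2)=0,
$$
and all three coefficients are non-zero in $\mathbb F_p$. Up to three distinct vectors of the form $(1,\zeta,\zeta^2)$ are linearly independent. So no value can occur exactly once among $\zeta_1,\zeta_2,\zeta_3$, and the three types are equal. By (i), the three lines coincide. ∎
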